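# How often outliers can be fully rejected in a Bayesian location-scale model without super heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Super heavy tails are the usual price of full robustness in a Bayesian location-scale model. We determine how much of this robustness survives when the error density must be $O(|z|^{-1-\nu})$. Consider the prior $1/\sigma$, $k$ distinct fixed observations and $m$ outliers, with $\nu\ge1$ and $m\nu<k-1$. We construct a random error density, drawn independently of the data, under which the outliers are fully rejected with asymptotic probability at least $1-m\nu/(k-1)$, whatever the rates at which they diverge. No fixed or random density with such tails can guarantee more. For a fixed density and proportionally diverging outliers, the same number is the largest possible logarithmic density of the rejected magnitudes. For $m<k$ and priors that are flat in $\mu$ and bounded and log-concave in $\log\sigma$, we also characterize, among tail bounds decaying at least at the Cauchy rate, those for which probability one is attainable. Under a log-normal prior on $\sigma$, the errors can then have all their moments.

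**Key words:** Bayesian inference, Outlier, Whole robustness, Location-scale model, Staircase density, Ballot theorem.

## 1 Introduction

A Bayesian model is fully (or wholly) robust if its posterior forgets observations that move to infinity. For a location parameter, the theory goes back to De Finetti (1961), Dawid (1973) and O'Hagan (1979), and Student tails suffice. With an unknown scale they do not: each outlier leaves a factor $\sigma^\nu$ in the posterior, where $\nu$ is the number of degrees of freedom (Andrade and O'Hagan, 2011; Gagnon and Hayashi, 2023).

Desgagné (n.d.) proposed densities for which $zf(z)$ equals $\exp(-\delta(\log z)^\gamma)$ up to logarithmic factors, with $\gamma<1$. He stated that, under the prior $1/\sigma$, $k$ fixed observations then reject $m\le k-2$ outliers diverging at any rates. Part of the proof was left open, and we do not rely on it. Robustness theorems with such super heavy tails were proved by Desgagné (2013) for a scale parameter and by Desgagné (2015) for location and scale. For regression, see Gagnon, Desgagné and Bédard (2020), Hamura, Irie and Sugasawa (2022) and Gagnon (2025). The fully robust densities in these papers have no moment of positive order. Hamura, Irie and Sugasawa (2024) obtained full robustness with polynomial tails, but outside the location-scale family, using a mixture component that does not depend on the parameters.

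We ask how far the condition $\gamma<1$ can be relaxed within the location-scale family. Under the prior $1/\sigma$, the answer at $\gamma=1$ is a number. If $f(z)=O(|z|^{-1-\nu})$ with $\nu\ge1$, and the fixed observations are distinct, the best probability of full rejection that a random choice of $f$ can guarantee is

$$\max\left(0,\;1-\frac{m\nu}{k-1}\right).$$

The Student density achieves 0. Comparisons of $m\nu$ with the sample size, or with the tail index of the prior, appear as thresholds in Gagnon and Hayashi (2023) and Hamura, Irie and Sugasawa (2024). Here the ratio is an exact failure probability.

Section 2 introduces staircase densities, and Section 3 describes the model. The two main theorems are stated in Section 4 and proved in Section 5. Section 6 applies them to common priors.

## 2 Staircase densities

We write $|S|$ for the Lebesgue measure of a set $S$, and $s_+=\max(s,0)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

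**Definition 1.** *A tail bound of order $\nu>0$ is a continuous function $\phi$ on $[0,\infty)$ such that $\phi(0)=0$ and $\phi(t)-\nu t$ is non-decreasing. The class $\mathcal F_\phi$ consists of the continuous, strictly positive densities on $\mathbb R$ such that*

$$|z|f(z)=O\big(e^{-\phi(\log|z|)}\big)\quad\text{as }|z|\to\infty.$$

*When $\phi(t)=\nu t$, we write $\mathcal F_\nu$.*

Thus $\mathcal F_\nu$ consists of densities with tails no heavier than those of the Student density with $\nu$ degrees of freedom. No symmetry or monotonicity is required.

We shall concentrate the decay of $|z|f(z)$ near a sparse set of values of $\log|z|$. Let $\varepsilon$ be a non-increasing function on $[0,\infty)$ that tends to 0, with $1/\log(e+t)\le\varepsilon(t)\le1$.

**Definition 2.** *Let $V,U_0,U_1,\dots$ be independent and uniform on $[0,1)$. For $n\ge0$, put*

$$I_n=[2^{n+V},2^{n+1+V}),\qquad L_n=2^n\varepsilon(2^n),\qquad \mathcal L_n=L_n(U_n+\mathbb Z).$$

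*The grid $\mathcal T$ consists of $0$, the endpoints of the blocks $I_n$, and the points of the sets $\mathcal L_n\cap I_n$. For $t\in\mathbb R$, $\lceil t\rceil$ denotes the smallest point of $\mathcal T$ in $[t,\infty)$.*

If $t\in I_n$, then $t/4<2^n\le t$. Therefore

$$t\varepsilon(t)/4\le L_n\le t\varepsilon(t/4),\qquad \lceil t\rceil-t\le L_n. \tag{1}$$

**Definition 3.** *Let $\lambda(t)=\phi(\lceil t\rceil)$ and $\Lambda(t)=\int_t^{t+1}\lambda(u)\,du$. The staircase density associated with $\phi$ and $\varepsilon$ is*

$$f(z)=c_f\,v^{-1}e^{-\Lambda(\log v)},\qquad v=\max(1,|z|),$$

*where $c_f$ is the normalizing constant.*

**Proposition 1.** *Every realization of $f$ is symmetric and belongs to $\mathcal F_\phi$, and $zf(z)$ is non-increasing for $z\ge1$. The following hold with constants that do not depend on the realization.*

*i) $c\le c_f\le C$, and $f$ is bounded away from $0$ on each compact set.*

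*ii) For $u\in\mathbb R$, $\sigma>0$ and $w=\max(\sigma,|u|)$,*

$$\sigma^{-1}f(u/\sigma)\le c_f\,w^{-1}e^{-\lambda(\log w-\log\sigma)}\le C\sigma^\nu w^{-1-\nu}. \tag{2}$$

*iii) If $t>0$ and $\operatorname{dist}(t,\mathcal T)>D\ge1$, then $|z|f(z)=c_fe^{-\lambda(t)}$ whenever $\big|\log|z|-t\big|\le D-1$.*

*Proof.* The function $\lambda$ is non-negative and non-decreasing. Hence $\Lambda$ is continuous and non-decreasing, and $\lambda(t)\le\Lambda(t)\le\lambda(t+1)$. By (1), $\nu t\le\phi(t)\le\lambda(t)\le\phi(2t+2)$ for $t\ge0$. These facts give everything except iii). For iii), note that $t>D$ because $0\in\mathcal T$, and that $\lambda$ is constant on $[t-D,t+D]$. □

The next proposition is the inequality half of the ballot theorem (Takács, 1967; Kallenberg, 1999). We include the classical covering proof for completeness.

**Proposition 2.** *Let $\xi$ be a random measure on $\mathbb R$ with a translation-invariant law. Suppose that $\xi(I)\le m|I|+C$ for every bounded interval $I$. Then, for $a>0$,*

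$$\Pr\big[\xi(0,s]>as\text{ for some }s>0\big]\le m/a.$$

*Proof.* Let $E_N$ be the set of $h$ such that $\xi(h,h+s]>as$ for some rational $s\in[1/N,N]$. Let $F\subset E_N\cap[0,T]$ be compact and non-empty. Start from $h_1=\min F$. Given $h_j$, choose a corresponding $s_j$ and let $h_{j+1}$ be the first point of $F$ in $[h_j+s_j,\infty)$.

This stops after finitely many steps. The intervals $(h_j,h_j+s_j]$ are disjoint and their closures cover $F$, so

$$a|F|\le a\sum_js_j\le\xi(0,T+N]\le m(T+N)+C.$$

By inner regularity, the same bound holds for $a|E_N\cap[0,T]|$, whose expectation is $aT\Pr[0\in E_N]$. Let $T\to\infty$ and then $N\to\infty$. Rational values of $s$ suffice by right continuity. □

## 3 Context

i) Given $\mu\in\mathbb R$ and $\sigma>0$, the observations are independent with density $\sigma^{-1}f((\cdot-\mu)/\sigma)$.

ii) The prior density is $p(\sigma)/\sigma$, where $p$ is positive and bounded and $s\mapsto\log p(e^s)$ is concave. The choice $p=1$ gives the prior of Desgagné (n.d.).

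The sample consists of $k\ge2$ distinct fixed values $x=(x_1,\dots,x_k)$ and $m\ge1$ outliers $y=(y_1,\dots,y_m)$. We put $\omega=\min_i|y_i|$. A limit as $\omega\to\infty$ is taken over all $y$, so the outliers may have any signs, may diverge at unrelated rates and may coincide.

Let $\pi_0$ be the posterior density given $x$, and $\pi_y$ the posterior density given $(x,y)$. Let $d(y)$ be the Prokhorov distance between them, with $d(y)=1$ if either is improper. Define

$$R=\prod_{i=1}^mR_i,\qquad R_i(\mu,\sigma)=\frac{\sigma^{-1}f((y_i-\mu)/\sigma)}{f(y_i)},\qquad \Delta(y)=\iint|R-1|\,\pi_0\,d\sigma\,d\mu.$$

As in Desgagné (n.d.), we have $\pi_y=R\pi_0/M$, where

$$M=\iint R\,\pi_0\,d\sigma\,d\mu=\frac{q(x,y)}{q(x)\prod_if(y_i)}$$

and $q$ denotes the marginal density. Clearly $|M-1|\le\Delta(y)$. The total variation distance between $\pi_y$ and $\pi_0$ is at most $(|M-1|+\Delta(y))/2\le\Delta(y)$. In particular, $d(y)\le\Delta(y)$.

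The cost of inflating the scale to $e^s$ is measured by

$$K(s)=\Big[(k-1)s-\log\frac{p(e^s)}{p(1)}\Big]_+,\qquad s\ge0.$$

This function is convex and non-negative with $K(0)=0$, so it is non-decreasing and superadditive. Since $p$ is bounded,

$$c\,e^{(k-1)s}\le p(e^s)e^{K(s)}\le Ce^{(k-1)s},\qquad K(s)\ge s-C. \tag{3}$$

Put $\kappa=\lim_{s\to\infty}K(s)/s=\sup_{s>0}K(s)/s\in[k-1,\infty]$. For the prior $1/\sigma$, we have $\kappa=k-1$.

We measure how often outliers are rejected in two ways.

**Definition 4.** *A design in $\mathcal F_\phi$ is a random element $f$ of $\mathcal F_\phi$, possibly constant. It is drawn independently of the data and then treated as known. Its rejection probability is*

$$\rho=\lim_{\eta\downarrow0}\ \liminf_{\omega\to\infty}\ \Pr[d(y)\le\eta].$$

**Definition 5.** *Fix $f$ and $b\in(\mathbb R\setminus\{0\})^m$. A measurable set $S\subset[0,\infty)$ is a rejection set if it is bounded, or if $d(e^tb)\to0$ as $t\to\infty$ in $S$. Its upper and lower densities are the upper and lower limits of $|S\cap[0,T]|/T$ as $T\to\infty$.*

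Since $t$ is the logarithm of the size of the outliers, these are logarithmic densities of outlier magnitudes. Full robustness in the usual sense means that a fixed $f$ has $\rho=1$.

## 4 Resolution of conflicts

**Theorem 1.** *In the context of Section 3, let $\nu>0$ and $\rho_0=(1-m\nu/\kappa)_+$. The following bounds hold, even if each observation has its own density in $\mathcal F_\nu$.*

*a) Every design in $\mathcal F_\nu$ has $\rho\le\rho_0$.*

*b) For fixed densities in $\mathcal F_\nu$, every rejection set has upper density at most $\rho_0$.*

*Suppose in addition that*

*i) $m<k$,*

*ii) $m-1<k\nu$.*

*Let $f$ be the staircase density with $\phi(t)=\nu t$ and $\varepsilon(t)=1/\log(e+t)$. For any fixed $\beta\in(0,1)$, consider the inequality*

$$\Delta(y)\le\exp\big(-(\log\omega)^\beta\big). \tag{4}$$

*Then:*

*c) $\liminf_{\omega\to\infty}\Pr[(4)\text{ holds}]\ge\rho_0$, so this design has $\rho=\rho_0$.*

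*d) For every realization of $f$ and every $b$, the set of $t$ such that (4) holds at $y=e^tb$ has density exactly $\rho_0$.*

**Theorem 2.** *In the context of Section 3, let $\phi$ be a tail bound of order $\nu$, and assume i) and ii). Consider the condition*

$$\text{for every }a>0,\qquad\phi(t)\le K(at)\ \text{ for all sufficiently large }t. \tag{5}$$

*a) If (5) holds, then for a suitable $\varepsilon$ the staircase density in $\mathcal F_\phi$ satisfies c) and d) of Theorem 1 with $\rho_0$ replaced by $1$.*

*b) If (5) fails, there is a constant $\rho_1<1$ that bounds the rejection probability of every design in $\mathcal F_\phi$. It also bounds the lower density of every rejection set of every $f\in\mathcal F_\phi$.*

When $\nu\ge1$, condition ii) follows from i). If moreover the prior is $1/\sigma$, then $\rho_0=0$ for $m\ge k$, so $\rho_0$ is the optimal value for all $k$ and $m$. The design in Theorem 1 depends only on $\nu$. It is therefore optimal simultaneously for all the samples and priors allowed by the theorem.

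Inequality (4) controls both the marginal and the total variation distance, and its right side decreases faster than every power of $1/\log\omega$. By comparison, a log-Pareto tail $|z|^{-1}(\log|z|)^{-\alpha}$ gives $R_i(0,\sigma)=(1-\log\sigma/\log|y_i|)^{-\alpha}$, which approaches 1 only at the rate $1/\log|y_i|$.

The constant $\rho_0$ has a simple interpretation. Along a step, $f(z)$ is proportional to $1/|z|$, so an outlier carries no local information about $\sigma$. Multiplying $\sigma$ by $e^s$ costs $K(s)$ on the logarithmic scale. It also moves the standardized outliers back to higher steps, which produces gains in jumps, at an average rate $m\nu$. The outliers are rejected when the cost stays ahead of the accumulated gain for all $s$, and this is a ballot problem.

## 5 Proofs of Theorems 1 and 2

### 5.1 Proofs of the impossibility results

In this subsection each observation may have its own density in $\mathcal F_\phi$, and $f_i$ denotes that of the $i$th outlier. Constants may depend on these densities and on $b$.

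**Lemma 1.** *Let $S$ be an unbounded rejection set, and let $B(t)=|[0,t]\setminus S|$. For every $\eta\in(0,1)$ and all sufficiently large $t\in S$,*

$$m\,\phi((1-\eta)t)\le K(B(t)+\eta t)+\eta t.$$

*Proof.* Let $\chi$ be a continuous probability density supported in $[-1,1]\times[1,e]$. Put

$$h_t(\mu,\sigma)=\prod_{i=1}^m\frac{e^t}{\sigma}f_i\Big(\frac{e^tb_i-\mu}{\sigma}\Big),\qquad A(t)=\iint\chi h_t,\qquad Z(t)=\iint\pi_0h_t.$$

The function $A$ is positive and continuous on $\mathbb R$. For large $t$, on the support of $\chi$, we have $|e^tb_i-\mu|\ge e^t|b_i|/2$. Hence there is a constant $c_0$ such that, for large $t$,

$$A(t)\le Ce^{-m\phi(t-c_0)}. \tag{6}$$

Consider the continuous, compactly supported functions

$$\psi_s(\mu,\sigma)=e^{-2s}\chi(e^{-s}\mu,e^{-s}\sigma)/\pi_0(\mu,\sigma),\qquad s\in\mathbb R.$$

Since $h_t(e^s\mu,e^s\sigma)=h_{t-s}(\mu,\sigma)$, a change of variables gives

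$$\iint\psi_s\,\pi_{e^tb}=\frac{A(t-s)}{Z(t)},\qquad\iint\psi_s\,\pi_0=1.$$

By convergence in law, $A(t-s)/Z(t)\to1$ for each fixed $s$, as $t\to\infty$ in $S$.

Now let $s\ge0$. On the support of $\psi_s$ we have $|\mu|\le e^s\le\sigma\le e^{s+1}$, so $|x_j-\mu|/\sigma\le|x_j|+1$. By (3), on this support,

$$\pi_0(\mu,\sigma)\ge c\,p(\sigma)\sigma^{-k-1}\ge c\,e^{-2s-K(s+1)}.$$

Thus $A(t-s)/Z(t)\le\sup\psi_s\le Ce^{K(s+1)}$, with $C$ independent of $s$ and $t$.

Consequently there is $C_1\ge1$ with the following property. For every $H>0$, there is $t_1\in S$ such that all $t\in S\cap[t_1,\infty)$ satisfy

$$A(t)\le2A(t+H),\qquad A(t-s)\le C_1e^{K(s+1)}A(t)\quad\text{for all }s\ge0. \tag{7}$$

The constant $C_1$ does not depend on $H$. By continuity, (7) extends to the closure $S'$ of $S\cap[t_1,\infty)$.

Let $t_{j+1}$ be the first point of $S'$ in $[t_j+H,\infty)$, and put $g_j=t_{j+1}-t_j-H$. By (7),

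$$A(t_j)\le2A(t_{j+1}-g_j)\le2C_1e^{K(g_j+1)}A(t_{j+1}).$$

Given $t\in S$ with $t\ge t_1$, choose $N$ such that $t_N\le t<t_{N+1}$. Then $t_N>t-H$ and $N-1\le t/H$. The intervals $(t_j+H,t_{j+1})$ do not meet $S$, so $\sum_{j<N}g_j\le B(t)$. Multiply the last inequalities over $j<N$. By (6) and the superadditivity of $K$, for large $t$,

$$m\phi(t-H-c_0)\le K(B(t)+t/H)+(t/H)\log(2C_1)+C-\log A(t_1).$$

It suffices to choose $H\ge2\max(1,\log(2C_1))/\eta$. □

*Proof of Theorem 1 b).* We may assume that $\kappa<\infty$ and that $S$ is unbounded. Since $K(s)\le\kappa s$, Lemma 1 gives $B(t)\ge(m\nu/\kappa-o(1))t$ along $S$. For large $T$, choose $t\in S\cap[0,T]$ within distance 1 of the supremum of that set. Then

$$|S\cap[0,T]|\le t-B(t)+1\le\rho_0T+o(T).\qquad\square$$

*Proof of Theorem 1 a).* Fix $b$. By Definition 4 and a diagonal choice, there is a non-random step function $\eta(t)\to0$ such that $\liminf_{t\to\infty}\Pr[d(e^tb)\le\eta(t)]\ge\rho$. For every realization, $S=\{t\ge0:d(e^tb)\le\eta(t)\}$ is a rejection set. For any sequence $T_j\to\infty$, Fubini's theorem and Fatou's lemma give

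$$\rho\le\limsup_j\frac1{T_j}\int_0^{T_j}\Pr[t\in S]\,dt\le\mathrm E\Big[\limsup_j\frac{|S\cap[0,T_j]|}{T_j}\Big]. \tag{8}$$

By b), the right side is at most $\rho_0$. □

*Proof of Theorem 2 b).* If (5) fails, there are $a\in(0,1]$ and $T_j\to\infty$ with $\phi(T_j)>K(aT_j)$. We claim that every rejection set satisfies $B(3T_j)\ge aT_j/2$ for all large $j$.

Otherwise, for infinitely many $j$, the set $S$ contains some $t\in[2T_j,3T_j]$ with $B(t)<aT_j/2$. Apply Lemma 1 with $\eta=a/48$. By (3) and superadditivity, for large such $j$,

$$\phi(T_j)\le K(3aT_j/4)+aT_j/16\le K(3aT_j/4)+K(aT_j/4)\le K(aT_j).$$

This is a contradiction. Hence $\limsup_j|S\cap[0,3T_j]|/(3T_j)\le1-a/6$. Together with (8), applied to the sequence $3T_j$, this proves the result with $\rho_1=1-a/6$. □

We record two further consequences of (7), taking $H>(\log2)/(m\nu)$.

- By (6), the first inequality in (7) cannot hold for all large $t$. No fixed density in $\mathcal F_\nu$ is therefore fully robust, and an exceptional set is unavoidable even in Theorem 2 a).
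- For the Student density, $A(t)\sim Ce^{-m\nu t}$, so that inequality fails for all large $t$. All its rejection sets are bounded, and $\rho=0$.

### 5.2 A sufficient condition for rejection

From now on $f$ is a staircase density, and conditions i) and ii) hold. Constants, and the meaning of "large $\omega$", depend neither on $y$ nor on the realization of $f$. Put

$$t_i=\log|y_i|,\qquad G_i(s)=\lambda(t_i)-\lambda(t_i-s)\quad(s\ge0).$$

**Lemma 2.** *Fix $\beta,\delta\in(0,1)$ and $C_0>0$. For large $\omega$, inequality (4) holds whenever*

$$\operatorname{dist}(t_i,\mathcal T)>t_i\varepsilon(t_i)^2\quad\text{for all }i, \tag{9}$$

$$\sum_{i=1}^mG_i(s+1)\le K(s)-\delta s+C_0\quad\text{for all }s\ge0. \tag{10}$$

*Proof.* Let $D=\log\omega/\log^2(e+\log\omega)$. For large $\omega$, (9) gives $\operatorname{dist}(t_i,\mathcal T)>D$, and hence $f(y_i)=c_f|y_i|^{-1}e^{-\lambda(t_i)}$. We show that $\Delta(y)\le Ce^{-cD}$, which implies (4).

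Write $s=\log\sigma$ and $\ell=\prod_{l=1}^k\sigma^{-1}f((x_l-\mu)/\sigma)$. By Proposition 1 i), $q(x)\ge c$. Therefore

$$\pi_0\,d\sigma\,d\mu\le Cp(\sigma)\,\ell\,ds\,d\mu.$$

**Step 1: a moment bound.** Let $W=\max(\sigma,1/\sigma,|\mu|)$ and $\theta=\min(\delta,\nu)/2$. We claim that

$$\iint W^\theta\max(1,\sigma)^{k-1-\delta}\,\ell\,d\mu\,ds\le C. \tag{11}$$

Since $\theta<\nu$, inequality (2) gives, for each $l$,

$$\int W^\theta\sigma^{-1}f((x_l-\mu)/\sigma)\,d\mu\le Ce^{\theta|s|}.$$

For $s\ge0$, bound $k-1$ factors of $\ell$ by $C/\sigma$. The inner integral in (11) is then at most $Ce^{(\theta-\delta)s}$.

For $s<0$, use the fact that the $x_l$ are distinct. Apart from the factor of the $x_l$ nearest to $\mu$, every factor of $\ell$ is at most $C\sigma^\nu$ by (2). The inner integral is then at most $Ce^{((k-1)\nu-\theta)s}$. This proves (11), and shows that $\pi_0$ is proper.

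**Step 2: the central region.** Suppose that $W\le e^{D/2}$. Since $\omega\ge e^D$, we have $|\mu/y_i|\le e^{-D/2}$. For large $\omega$, $\log(|y_i-\mu|/\sigma)$ is thus within $D/2+1\le D-1$ of $t_i$. By Proposition 1 iii),

$$R=\prod_{i=1}^m\frac{|y_i|}{|y_i-\mu|}=1+O(e^{-D/2}).$$

This region contributes at most $Ce^{-D/2}$ to $\Delta(y)$. By (11), its complement has $\pi_0$-probability at most $Ce^{-\theta D/2}$. It remains to bound the integral of $R\pi_0$ over that complement.

**Step 3: parameters that fit no outlier closely.** Put $w_i=\max(\sigma,|y_i-\mu|)$, and let

$$J=J(\mu,\sigma)=\{i:w_i<|y_i|/2\}.$$

By (2) and the monotonicity of $\lambda$,

$$R_i\le2\exp G_i(s_++1)\qquad\text{for }i\notin J. \tag{12}$$

Where $J$ is empty, (10) and (3) give $p(\sigma)R\le C\max(1,\sigma)^{k-1-\delta}$. By (11), the integral of $R\pi_0$ over $\{J=\emptyset,\ W>e^{D/2}\}$ is at most $Ce^{-\theta D/2}$.

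**Step 4: parameters that fit some outliers closely.** Consider the region where $J$ equals a given set of size $j\ge1$. Put $Y=\max_{i\in J}|y_i|$ and $t=\log Y$. In this region $\sigma<Y/2$ and $|\mu|>Y/2$. For large $\omega$, it follows that $|x_l-\mu|\ge Y/e$ for every $l$. By (2),

$$\ell\le CY^{-k}e^{-k\lambda(t-s-1)}.$$

For $i\in J$ we have $1/f(y_i)\le CYe^{\lambda(t_i)}$. Since $f$ is a bounded density,

$$\int\prod_{i\in J}\sigma^{-1}f((y_i-\mu)/\sigma)\,d\mu\le C\sigma^{1-j}.$$

Combining these bounds with (12), the integral of $p(\sigma)\ell R$ with respect to $\mu$ over the region is at most

$$Q(s)=Cp(\sigma)\sigma^{1-j}Y^{j-k}\exp\Big(\sum_{i\in J}\lambda(t_i)-k\lambda(t-s-1)+\sum_{i\notin J}G_i(s_++1)\Big).$$

First let $0\le s\le t$. We have $\lambda\ge0$, $j<k$, and $t\ge t_i$ for $i\in J$. The exponent is therefore at most $\sum_{i=1}^mG_i(s+1)$. By (10) and (3),

$$Q(s)\le C(\sigma/Y)^{k-j}\sigma^{-\delta}.$$

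Since $k-j\ge1>\delta$, we obtain $\int_0^tQ(s)\,ds\le CY^{-\delta}$.

Now let $s<0$. By (9), $G_i(1)=0$ and $\lceil t-s-1\rceil\ge\lceil t-1\rceil=\lceil t\rceil$. Definition 1 and (1) give

$$\lambda(t-s-1)-\lambda(t)\ge\nu\big(\lceil t-s-1\rceil-\lceil t\rceil\big)\ge\nu\big(-s-1-t\varepsilon(t/4)\big).$$

The exponent in $Q(s)$ is at most $k[\lambda(t)-\lambda(t-s-1)]$, so

$$Q(s)\le C\sigma^{k\nu+1-j}\,Y^{-1+k\nu\varepsilon(t/4)}.$$

Condition ii) makes the power of $\sigma$ positive. Thus $\int_{-\infty}^0Q(s)\,ds\le CY^{-1/2}$ for large $\omega$.

There are fewer than $2^m$ such regions, and $Y\ge\omega\ge e^D$ in each. Adding all the contributions gives $\Delta(y)\le Ce^{-cD}$. □

### 5.3 Proofs of results c) and d) of Theorem 1

**Lemma 3.** *For every $\varepsilon$ allowed in Section 2, the probability of (9) tends to $1$ as $\omega\to\infty$.*

*Proof.* Fix $\eta\in(0,1/2)$. Let $\Omega_\eta$ be the event that none of the intervals $[(1-\eta)t_i,(1+\eta)t_i]$ contains an endpoint of a block. It depends only on $V$, and

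$$\Pr[\Omega_\eta^c]\le m\log_2\frac{1+\eta}{1-\eta}\le4m\eta.$$

Let $n_i$ be the index of the block containing $t_i$, which is also a function of $V$. On $\Omega_\eta$, the grid agrees with $\mathcal L_{n_i}$ on the $i$th interval. For large $\omega$, we have $t_i\varepsilon(t_i)^2\le\eta t_i$. Given $V$, the probability that $t_i$ is within $t_i\varepsilon(t_i)^2$ of $\mathcal L_{n_i}$ is at most $2t_i\varepsilon(t_i)^2/L_{n_i}\le8\varepsilon(t_i)$, by (1). Let $\omega\to\infty$ and then $\eta\to0$. □

If $\kappa\le m\nu$, then c) is trivial and d) follows from b). We therefore assume $\kappa>m\nu$.

Fix $\kappa'\in(m\nu,\kappa)$, and choose $\delta\in(0,1)$ with $\kappa'+2\delta<\kappa$. Then $K(s)\ge(\kappa'+2\delta)s-C$. Hence (10) holds, for a suitable constant $C_0$, whenever

$$\sum_{i=1}^mG_i(s)\le(\kappa'+\delta)s\quad\text{for all }s\ge0. \tag{13}$$

*Proof of c).* Keep the notation of Lemma 3, condition on $V$, and work on $\Omega_\eta$. Let $\xi_i$ be the measure that puts mass $L_{n_i}$ at each point of $t_i-\mathcal L_{n_i}$, and let $\xi=\sum_i\xi_i$.

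Translating all the lattices by the same amount preserves their joint law. Thus $\xi$ has a translation-invariant law, whether or not some of the $n_i$ coincide. Also $\xi(I)\le m|I|+\sum_iL_{n_i}$ for every bounded interval $I$. By Proposition 2, with conditional probability at least $1-m\nu/\kappa'$,

$$\nu\,\xi(0,s]\le\kappa's\quad\text{for all }s>0. \tag{14}$$

For large $\omega$, (1) gives $L_{n_i}\le\eta t_i\min(1,\delta/(2m\nu))$. We compare $G_i$ with $\xi_i$ in two ranges.

If $s\le\eta t_i$, both $\lceil t_i\rceil$ and $\lceil t_i-s\rceil$ are determined by $\mathcal L_{n_i}$. Hence $G_i(s)=\nu\,\xi_i(0,s]$.

If $s>\eta t_i$, we use $G_i(s)\le\nu(s+L_{n_i})$ and $\xi_i(0,s]\ge s-L_{n_i}$. They give

$$G_i(s)\le\nu\,\xi_i(0,s]+2\nu L_{n_i}\le\nu\,\xi_i(0,s]+\delta s/m.$$

Thus (14) implies (13). By Lemmas 2 and 3,

$$\liminf_{\omega\to\infty}\Pr[(4)\text{ holds}]\ge1-m\nu/\kappa'-4m\eta.$$

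Let $\eta\to0$ and $\kappa'\to\kappa$. □

*Proof of d).* Fix a realization. Put $a=m\nu/\kappa'$, and take $\eta>0$ with $a+2\eta<1$. Call a *step* an interval $(\tau,\tau+L_n)$ between consecutive points of $\mathcal L_n\cap I_n$. The steps cover $I_n$ except for a set of measure at most $2L_n=o(|I_n|)$. Their lengths tend to infinity and are $o(\tau)$. Therefore the set of $t$ such that

$$\tau+(a+\eta)L_n\le t\le\tau+(1-\eta)L_n\quad\text{for some step} \tag{15}$$

has density $1-a-2\eta$.

For large $t$ in this set, every $t_i=t+\log|b_i|$ lies between $\tau+(a+\eta/2)L_n$ and $\tau+(1-\eta/2)L_n$. By (1), $t_i\varepsilon(t_i)^2\le4L_n\varepsilon(t_i)=o(L_n)$, so (9) holds.

Moreover, $G_i(s)=0$ for $s<aL_n$. For $s\ge aL_n$,

$$G_i(s)\le\nu\big(s+(1-a)L_n\big)\le\nu s/a=\kappa's/m.$$

Thus (13) holds, and Lemma 2 gives (4). Letting $\eta\to0$ and $\kappa'\to\kappa$ shows that the set in d) has lower density at least $\rho_0$. It is a rejection set, so its upper density is at most $\rho_0$ by b). □

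### 5.4 Proof of result a) of Theorem 2

Let $\Psi(t)=\inf\{s\ge0:K(s)\ge2m\phi(2t)\}$. For every $a>0$ and large $t$, condition (5) and superadditivity give

$$2m\phi(2t)\le2mK(at/(2m))\le K(at).$$

Hence $\Psi(t)=o(t)$. We can therefore choose $\varepsilon$ tending to 0 so slowly that $t\varepsilon(t)^2\ge\Psi(t)+1$ for large $t$.

Suppose that (9) holds and that $\omega$ is large. If $s\le\Psi(t_i)$, then $G_i(s+1)=0$. Otherwise, since $\lceil t_i\rceil\le2t_i$,

$$G_i(s+1)\le\lambda(t_i)\le\phi(2t_i)\le K(s)/(2m).$$

By (3), it follows that $\sum_iG_i(s+1)\le K(s)/2\le K(s)-s/2+C$. So (9) implies (10), and Lemma 2 gives (4).

By Lemma 3, (9) has probability tending to 1. For a fixed realization and $y=e^tb$, the argument following (15), with $a=0$, shows that (9) holds on a set of $t$ of density 1. □

## 6 Examples of priors and tails

Throughout this section, $m<k$ and $\nu\ge1$, so conditions i) and ii) hold. For priors with a polynomial tail, Theorem 1 gives the following values.

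| Prior on the scale | $\kappa$ | Best rejection probability in $\mathcal F_\nu$ |
|---|---|---|
| $1/\sigma$ | $k-1$ | $(1-m\nu/(k-1))_+$ |
| Half-Cauchy on $\sigma$ | $k$ | $(1-m\nu/k)_+$ |
| Inverse gamma on $\sigma^2$, shape $\alpha$ | $k-1+2\alpha$ | $(1-m\nu/(k-1+2\alpha))_+$ |

For instance, take the prior $1/\sigma$, $k=101$ and $\nu=3$. The staircase density has finite variance. Its rejection probability is 0.97 for one outlier and 0.94 for two, and both values are optimal in $\mathcal F_3$.

For lighter priors, Theorem 2 applies as follows.

i) Under a log-normal prior on $\sigma$, $K(s)$ is of order $s^2$. For $\phi(t)=t+t^\gamma$ with $\gamma\ge1$, probability one is attainable if and only if $\gamma<2$. When $1<\gamma<2$, the errors have moments of all orders.

ii) Under a gamma prior on $\sigma$ or $\sigma^2$, $K$ grows exponentially. Probability one is attainable for $\phi(t)=t+t^\gamma$ with any $\gamma\ge1$. It is not attainable under a bound $f(z)=O(\exp(-|z|^r))$, for any $r>0$.

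iii) Under the prior density proportional to $\exp(-e^\sigma)$, condition (5) holds for $\phi(t)=e^{2t}-1$. Probability one is then attained with $f(z)=O(e^{-z^2})$, a tail lighter than that of the standard normal.

The flat center in Definition 3 is inessential. We may replace it on $[-z_0,z_0]$, for any fixed $z_0\ge1$, by the multiple of the standard normal density that preserves continuity, and then renormalize. The ratio of the new density to $f$ lies between two non-random positive constants and is constant for $|z|\ge z_0$. The proof of Lemma 2 then changes only in its constants.

## 7 Conclusion

Full robustness does not disappear at the boundary $\gamma=1$. Under the prior $1/\sigma$, with distinct fixed observations and tails $O(|z|^{-1-\nu})$ for some $\nu\ge1$, it can be retained with probability $(1-m\nu/(k-1))_+$ against outliers diverging at any rates, and no larger probability can be guaranteed. For the priors of Section 3, and under conditions i) and ii), probability one is attainable exactly when (5) holds.

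These results describe asymptotic limits and are not a practical recommendation. Nothing is claimed about the posterior on the exceptional event, and the outliers may have to be extremely large before (4) applies. We have not determined the optimal probability in general when $\phi$ is superlinear and (5) fails, for example for a log-normal prior with $\gamma=2$. There we have shown only that it is less than one.

## 8 References

ANDRADE, J.A.A. and O'HAGAN, A. (2011) Bayesian robustness modelling of location and scale parameters, *Scandinavian Journal of Statistics*, **38**, 691-711.

DAWID, A.P. (1973) Posterior expectations for large observations, *Biometrika*, **60**, 664-667.

DE FINETTI, B. (1961) The Bayesian approach to the rejection of outliers, *Proceedings of the Fourth Berkeley Symposium*, **1**, Berkeley: University of California Press, pp. 199-210.

DESGAGNÉ, A. (n.d.) *Full robustness to outliers in a Bayesian location-scale model*, Université du Québec à Montréal.

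DESGAGNÉ, A. (2013) Full robustness in Bayesian modelling of a scale parameter, *Bayesian Analysis*, **8**, 187-220.

DESGAGNÉ, A. (2015) Robustness to outliers in location-scale parameter model using log-regularly varying distributions, *The Annals of Statistics*, **43**, 1568-1595.

GAGNON, P. (2025) Simple proof of robustness for Bayesian heavy-tailed linear regression models, arXiv:2501.06349.

GAGNON, P., DESGAGNÉ, A. and BÉDARD, M. (2020) A new Bayesian approach to robustness against outliers in linear regression, *Bayesian Analysis*, **15**, 389-414.

GAGNON, P. and HAYASHI, Y. (2023) Theoretical properties of Bayesian Student-t linear regression, *Statistics and Probability Letters*, **193**; arXiv:2204.02299.

HAMURA, Y., IRIE, K. and SUGASAWA, S. (2022) Log-regularly varying scale mixture of normals for robust regression, *Computational Statistics & Data Analysis*, **173**, 107517.

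HAMURA, Y., IRIE, K. and SUGASAWA, S. (2024) Posterior robustness with milder conditions: contamination models revisited, arXiv:2303.00281.

KALLENBERG, O. (1999) Ballot theorems and sojourn laws for stationary processes, *The Annals of Probability*, **27**, 2011-2019.

O'HAGAN, A. (1979) On outlier rejection phenomena in Bayes inference, *Journal of the Royal Statistical Society*, Ser. B, **41**, 358-367.

TAKÁCS, L. (1967) *Combinatorial Methods in the Theory of Stochastic Processes*, New York: Wiley.
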